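# HOW FAR CAN GAUSSIAN PRIMITIVES REACH? WORST-CASE ENERGY LEAKAGE IN IMAGE SPACE AND $k$-SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grid-free MRI reconstruction with Gaussian primitives constrains their centers and scales, but leaves their complex weights free. The primitives can then cancel, leaving an image made of their tails. We ask where the energy of $N$ primitives can lie, for arbitrary weights and without any separation assumption.

(i) In image space, variances add. Let $S^2$ be the sum of the primitives' largest variances. Up to a Gaussian tail, the energy lies within $\sqrt8\,S$ of a ball containing the centers, enlarged by an explicit factor for anisotropic primitives. Any list of distinct scales with no dominant member can reach $(2-o(1))S$.

(ii) In $k$-space, if all scales are at least $\sigma$, the worst-case band edge is $(1+o(1))\sqrt N/(\pi\sigma)$. The proof compares the mixture with a random Hermitian matrix.

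(iii) Under the same scale bound, the worst-case relative variance of Monte Carlo total variation grows as $N^{3/2}$, among images with at least half of their variation in the field of view.

We also show that the Gaussian leverage scores of $s$-sparse Fourier sums integrate to $\Theta(s\log s)$, answering a question of Erdélyi, Musco and Musco.

## 1 INTRODUCTION

### 1.1 Infinite Support and Cancellation

Anonymous (2026) fits non-Cartesian MRI data with the model

$$\rho(\boldsymbol r)=\sum_{n=1}^N w_n\exp\left[-\tfrac12(\boldsymbol r-\boldsymbol\mu_n)^\top\boldsymbol\Sigma_n^{-1}(\boldsymbol r-\boldsymbol\mu_n)\right],\qquad w_n\in\mathbb C,\quad \boldsymbol r\in\mathbb R^3. \tag{1}$$

Its amplitude and integral parameterizations give the same class of images, so our results apply to both.

A voxel grid fixes a field of view (FOV) and a bandwidth. Model (1) has only bounds on its centers and scales. Its data term integrates over all of $\mathbb R^3$, while its total variation (TV) prior sees only the FOV. That work measures the energy outside the FOV and finds it negligible in its experiments.

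The constraints do not guarantee this. By taking divided differences in the scale, $N$ concentric primitives with scales near $\sigma$ approximate $\|\boldsymbol r\|^{2N-2}e^{-\|\boldsymbol r\|^2/2\sigma^2}$. This is a thin shell of radius about $\sigma\sqrt{2N}$. With that work's $N=8000$ and initial scale of 1.3 voxels, the radius is 164 voxels, beyond the corners of the $128^3$ FOV.

We therefore ask: *what field of view and what bandwidth do the centers and scales guarantee?*

### 1.2 Gaussian Sums and Related Work

For Gaussians of one common width, Erdélyi (2006) proved Bernstein inequalities of order $\sqrt N$. Their spectra are sparse Fourier sums under a Gaussian weight, for which Erdélyi et al. (2020) proved decay beyond $2\pi\sigma|k|=6\sqrt N$. Zhang (2026) studies the extrapolation of sparse Fourier sums from an interval. Concentric isotropic Gaussians are exponential sums in $\|\boldsymbol r\|^2$, and bounds that add over the exponents go back to the Blaschke-product method of Newman (1976). Neither reduction applies when both centers and widths vary.

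In that generality, Kalai et al. (2010) counted zeros by inserting the Gaussians one at a time into a heat flow. Our Lemma 1 is a variant of their argument.

The closest work to our image-space result is the preprint *Sharp Gaussian Approximation on the Line* (2026, Section 8). It controls narrow Gaussian sums away from their centers through an odd heat extension and Laplace transforms of measures with few sign changes. Our Lemma 2 uses the same device. We also track *where* the sign changes occur, which yields a bound in the individual scales with no dependence on $N$.

### 1.3 Contributions and Paper Organization

**Variances add.** Section 2.1 bounds the spatial reach by the root sum of squares of the scales. The bound is optimal up to a factor $\sqrt2+o(1)$ for every list of distinct scales with no dominant member.

**The exact band edge.** Section 2.2 locates the worst-case edge at $2\pi\sigma\|\boldsymbol k\|=2\sqrt N$, for arbitrary centers and covariances $\boldsymbol\Sigma_n\succeq\sigma^2\boldsymbol I$.

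**Consequences for sampling.** Section 2.3 bounds the spectrum along a spoke and settles the leverage-score question. Section 2.4 treats Monte Carlo TV.

All proofs are in Appendices A–E.

## 2 RESULTS

### 2.1 Reach in Image Space

Let $\sigma_n^+$ and $\sigma_n^-$ be the largest and smallest principal standard deviations of primitive $n$. Put

$$S^2=\sum_n(\sigma_n^+)^2,\qquad \sigma_*=\max_n\sigma_n^+,\qquad \gamma_n=\frac12\left(\frac{\sigma_n^+}{\sigma_n^-}+\frac{\sigma_n^-}{\sigma_n^+}\right).$$

For an isotropic primitive, $\gamma_n=1$.

**Theorem 1** (Variances add)**.** *Let $\rho$ have the form (1) and let $t\ge0$.*

1. *For any point $\boldsymbol r_0$ and $R=\max_n\gamma_n\|\boldsymbol\mu_n-\boldsymbol r_0\|$,*
$$\int_{\|\boldsymbol r-\boldsymbol r_0\|>R+\sqrt8\,S+t\sigma_*}|\rho|^2\le e^{-t^2}\int_{\|\boldsymbol r-\boldsymbol r_0\|>R}|\rho|^2 .$$

2. *For a unit vector $\boldsymbol e$, let $p(x)$ be the integral of $\rho$ over the plane $\boldsymbol e^\top\boldsymbol r=x$. With $h=\max_n\boldsymbol e^\top\boldsymbol\mu_n$ and $S_{\boldsymbol e}^2=\boldsymbol e^\top(\sum_n\boldsymbol\Sigma_n)\boldsymbol e$,*
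$$\int_{x>h+\sqrt8\,S_{\boldsymbol e}+t\sigma_*}|p|^2\le e^{-t^2}\int_{x>h}|p|^2 .$$

3. *Conversely, for every $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. Any concentric isotropic primitives with distinct scales and $\sigma_*\le\eta S$ admit weights that put at least $1-\epsilon$ of the energy at distance at least $(2-\epsilon)S$ from their center.*

The Fourier transform of $p$ is the restriction of $\widehat\rho$ to the radial spoke along $\boldsymbol e$. Item 2 therefore bounds the extent of the object seen by each readout, with no anisotropy factor.

### 2.2 Reach in $k$-Space

**Theorem 2** (Band edge)**.**

1. *Suppose $\boldsymbol\Sigma_n\succeq\sigma^2\boldsymbol I$ for all $n$. For $t>0$ and $X=2\sqrt N+t$,*
$$\int_{2\pi\sigma\|\boldsymbol k\|>X}|\widehat\rho|^2\le 2N(1+4tX)\,e^{-t^2}\int|\widehat\rho|^2 .$$

2. *Let $\epsilon\in(0,\frac12)$ and $N\ge N_0(\epsilon)$. Any $N$ concentric isotropic primitives with distinct scales in $[\sigma,(1+\epsilon)\sigma]$ admit weights that put at least $1-\epsilon$ of the energy in $2\pi\sigma\|\boldsymbol k\|\ge(2-3\epsilon)\sqrt N$.*

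Taking $t=2\sqrt{\log N}$ shows that the worst-case band edge is $(1+o(1))\sqrt N/(\pi\sigma)$.

### 2.3 The Spectrum along a Spoke

Inside the band, the spectrum obeys a $1/|k|$ envelope. To state its consequence, define the leverage score

$$\tau_s(x)=\sup_f\frac{|f(x)|^2e^{-x^2}}{\int|f(y)|^2e^{-y^2}\,\mathrm dy},$$

where $f$ ranges over nonzero sums of $s$ complex exponentials with real frequencies. Erdélyi et al. (2020) showed that $s\le\int\tau_s=O(s^{3/2})$ and asked for this gap to be closed.

**Theorem 3** (Spoke envelope)**.** *For every $\rho$ of the form (1), every unit vector $\boldsymbol e$ and every $k\ne0$,*

$$|\widehat\rho(k\boldsymbol e)|^2\le\frac{12N}{|k|}\int_{\mathbb R}|\widehat\rho(k'\boldsymbol e)|^2\,\mathrm dk' .$$

*Moreover, $\tau_s(x)=\Theta(s/|x|)$ uniformly for $1\le|x|\le\sqrt s$, and $\int\tau_s=\Theta(s\log s)$ for $s\ge2$.*

### 2.4 Monte Carlo Total Variation

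Anonymous (2026) estimates TV from $N_{\rm TV}$ independent uniform points in a bounded domain $\Omega$. Without smoothing ($\epsilon_{\rm TV}=0$), the relative variance of this estimator is $(V(\rho)-1)/N_{\rm TV}$, where

$$V(\rho)=\frac{|\Omega|\int_\Omega\|\nabla\rho\|^2}{\left(\int_\Omega\|\nabla\rho\|\right)^2}.$$

**Theorem 4** (Worst-case variance)**.** *Let $\Omega$ contain a ball of radius $\sigma$. Consider all nonzero $\rho$ of the form (1) with $\boldsymbol\Sigma_n\succeq\sigma^2\boldsymbol I$ and $\int_\Omega\|\nabla\rho\|\ge\frac12\int_{\mathbb R^3}\|\nabla\rho\|$. There are absolute constants $c,C,N_0>0$ such that, for $N\ge N_0$,*

$$c\,\frac{|\Omega|}{\sigma^3}N^{3/2}\le\sup_\rho V(\rho)\le C\,\frac{|\Omega|}{\sigma^3}N^{3/2}.$$

*The lower bound needs only concentric isotropic primitives centered in $\Omega$, with scales arbitrarily close to $\sigma$.*

## 3 DISCUSSION

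**Scope.** These theorems describe the model class. Our extremal examples rely on cancellation, and we do not claim that an optimizer finds them. They are consistent with the small leakage measured by Anonymous (2026), but show that it does not follow from the bounds on centers and scales.

**What remains open.** The best constant in Theorem 1(1) lies between $2$ and $\sqrt8$, and we do not know whether the factors $\gamma_n$ are needed. For concentric primitives, applying Theorem 1 to $\widehat\rho$ shows that precisions add in $k$-space: up to a Gaussian tail, $2\pi\|\boldsymbol k\|\le(8\sum_n(\sigma_n^-)^{-2})^{1/2}$. We have not proved such a refinement of Theorem 2 for arbitrary centers.

**Summary.** Cancellation lets $N$ primitives of comparable scale reach about $\sqrt N$ times farther than one primitive, in either domain, and no choice of weights does better in order.

## 4 AI USE STATEMENT

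This paper, including its proofs, was produced by an AI system. It reports no numerical experiments.

# APPENDIX

## A Notation and Sign Changes

The proofs use angular frequency $\omega=2\pi k$, so that $\widehat u(\omega)=\int u(x)e^{-i\omega x}\,\mathrm dx$. Function norms are $L^2$ norms unless indicated. A *line mixture* is a function

$$u(x)=\sum_{j=1}^N(\alpha_j+\beta_jx)\,e^{-(x-m_j)^2/2s_j^2},\qquad \alpha_j,\beta_j\in\mathbb C,\quad m_j\in\mathbb R,\quad s_j>0 .$$

On a line $\boldsymbol r_0+x\boldsymbol e$, the functions $\rho$, $x\rho$ and $\partial_i\rho$ are line mixtures with

$$s_n^2=\frac1{\boldsymbol e^\top\boldsymbol\Sigma_n^{-1}\boldsymbol e}\in\left[(\sigma_n^-)^2,(\sigma_n^+)^2\right],\qquad m_n=\frac{\boldsymbol e^\top\boldsymbol\Sigma_n^{-1}(\boldsymbol\mu_n-\boldsymbol r_0)}{\boldsymbol e^\top\boldsymbol\Sigma_n^{-1}\boldsymbol e}. \tag{2}$$

For real $f$, let $\operatorname{sc}(f)$ count sign changes, with $\operatorname{sc}(0)=-1$. Let $Z(f)$ count real zeros with multiplicity, and let $H_s(x)=(4\pi s)^{-1/2}e^{-x^2/4s}$. We use the classical variation-diminishing property (Karlin, 1968): if $f$ is bounded, piecewise continuous and not almost everywhere zero, then

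$$Z(H_s*f)\le\operatorname{sc}(f). \tag{3}$$

**Lemma 1.** *Let $f$ be bounded and continuous, and let $T=f+\sum_{l=1}^q(\alpha_l\delta_{c_l}+\beta_l\delta'_{c_l})$ be real and nonzero, with distinct $c_l$. Then $Z(H_s*T)\le\operatorname{sc}(f)+2q$ for $s>0$.*

*Proof.* On each interval $[c_l-\eta,c_l+\eta]$, replace $f$ by a function that is constant on each half and has the same mass and first moment as $\alpha_l\delta_{c_l}+\beta_l\delta'_{c_l}$. Call the result $f_\eta$. Inserting two adjacent values into a sequence adds at most two sign changes, so $\operatorname{sc}(f_\eta)\le\operatorname{sc}(f)+2q$.

As $\eta\to0$, $H_{s/2}*f_\eta\to H_{s/2}*T$ pointwise. Sign changes cannot increase in a pointwise limit, so (3) gives $\operatorname{sc}(H_{s/2}*T)\le\operatorname{sc}(f)+2q$. This function is nonzero because Gaussian convolution is injective. Applying (3) once more proves the claim. □

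A line mixture is obtained by inserting its terms into a heat flow in order of decreasing width. Lemma 1 therefore gives

$$Z(u)\le2N-1\quad\text{for every nonzero real line mixture }u. \tag{4}$$

## B Reach in Image Space

### B.1 A Laplace representation with ordered zeros

**Lemma 2.** *Let $u$ be a real line mixture with nonzero terms, $m_j<0$ and $s_1>\dots>s_N$. Put $\lambda_j=1/(2s_j^2)$. Then*

$$u(x)=\int_{\lambda_1}^\infty e^{-\lambda x^2}\nu(\lambda)\,\mathrm d\lambda\qquad(x>0)$$

*for a continuous integrable $\nu$ with finitely many zeros in $(\lambda_1,\infty)$. These zeros satisfy*

$$\frac2{\lambda_1}+\sum_{b>\lambda_1:\ \nu(b)=0}\frac2b\le8\sum_js_j^2 . \tag{5}$$

*Proof.* After rescaling the coefficients, term $j$ is $(\alpha_j+\beta_jx)e^{-c_jx}e^{-\lambda_jx^2}$, with $c_j=-m_j/s_j^2>0$. Define

$$W(z,\lambda)=\sum_{j:\ \lambda_j<\lambda}(\alpha_j-\beta_j\partial_c)\left[H_{\lambda-\lambda_j}(z-c)-H_{\lambda-\lambda_j}(z+c)\right]_{c=c_j},\qquad \nu(\lambda)=\partial_zW(0,\lambda).$$

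The $z$-derivative of $H_s(z-c)-H_s(z+c)$ at $0$ is $\ell_c(s)=c(4\pi s^3)^{-1/2}e^{-c^2/4s}$. The identity $\int_0^\infty e^{-sx^2}\ell_c(s)\,\mathrm ds=e^{-cx}$ and its $c$-derivative give the representation. Both $\ell_c$ and $\partial_c\ell_c$ are integrable and vanish as $s\downarrow0$, so $\nu$ is integrable and continuous.

The function $W$ is a heat flow in time $\lambda$, with two point sources inserted at each time $\lambda_j$. Its sign-change count starts at $-1$. By Lemma 1, the count rises by at most 4 at each insertion and otherwise does not rise. For $\lambda>\lambda_1$, $W(\cdot,\lambda)$ is odd and nonzero, so the count is at least 1.

If $\nu(b)=0$, then the odd function $W(\cdot,b)$ vanishes to order at least 3 at the origin. Thus $\operatorname{sc}\le Z-2$ at time $b$, and by Lemma 1 the count drops by at least 2.

Set $\lambda_{N+1}=\infty$. If $\nu$ has $m$ zeros $b$ with $\lambda_1<b\le\lambda_{j+1}$, then $1\le-1+4j-2m$, so $m\le2j-1$. The increasing list formed by $\lambda_1$ and the zeros therefore has at most $2N$ entries, and termwise dominates $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\dots$. The left side of (5) is at most $\sum_j4/\lambda_j=8\sum_js_j^2$. □

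### B.2 The half-line inequality

**Proposition 1.** *Let $u$ be a line mixture with all $m_j\le0$. Put $L^2=8\sum_js_j^2$, $s_*=\max_js_j$ and $X=L+ts_*$, where $t\ge0$. Then*

$$\int_X^\infty|u|^2x\,\mathrm dx\le e^{-t^2}\int_0^\infty|u|^2x\,\mathrm dx,\qquad \int_X^\infty|u|^2\,\mathrm dx\le e^{-t^2}\int_0^\infty|u|^2\,\mathrm dx. \tag{6}$$

*Proof.* The weight $x$ is at least $X$ on $(X,\infty)$ and at most $X$ on $(0,X)$. It can only increase the fraction of mass beyond $X$, so the first inequality implies the second.

Treat real and imaginary parts separately and discard zero terms, which can only decrease $X$. By continuity in the parameters, we may then assume the hypotheses of Lemma 2.

*Factorization.* Put $F(y)=u(\sqrt y)$ for $y>0$. Its Laplace transform is $\widetilde F(p)=\int\nu(\lambda)(p+\lambda)^{-1}\mathrm d\lambda$. Let $b_0=\lambda_1$, let $b_1,\dots,b_m$ be the points where $\nu$ changes sign, and set

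$$B(p)=\prod_{i=1}^m\frac{b_i-p}{b_i+p}.$$

The function $B\nu$ has constant sign, which we take to be nonnegative. Define $M(y)=\int e^{-\lambda y}B(\lambda)\nu(\lambda)\,\mathrm d\lambda$ for $y>0$. Then

$$Q(p):=\widetilde F(p)-B(p)\widetilde M(p)=\int\frac{1-B(p)B(\lambda)}{p+\lambda}\,\nu(\lambda)\,\mathrm d\lambda .$$

Since $B(-\lambda)B(\lambda)=1$, the kernel is a linear combination of the functions $(p+b_i)^{-1}$, $1\le i\le m$, with coefficients bounded in $\lambda$. Hence $Q/B$ is a linear combination of the $(b_i-p)^{-1}$. On $\operatorname{Re}p\le0$, it is the two-sided Laplace transform of a function $A\in L^2$ supported in $y<0$. Therefore

$$\widetilde F=B\,(\widetilde A+\widetilde M)\qquad(-b_0<\operatorname{Re}p\le0),$$

where $A$ and $M$ have disjoint supports.

*Exponential moments.* On the imaginary axis $|B|=1$, so Plancherel's theorem gives $\|F\|^2=\|A\|^2+\|M\|^2$.

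Let $0\le a<b_0$. On the line $\operatorname{Re}p=-a$, we have $|B|\le\prod_{i=1}^m\frac{b_i+a}{b_i-a}$. Also $\|e^{ay}A\|\le\|A\|$. Finally, because $B\nu\ge0$,

$$\|e^{ay}M\|^2=\iint\frac{(B\nu)(\lambda)\,(B\nu)(\lambda')}{\lambda+\lambda'-2a}\,\mathrm d\lambda\,\mathrm d\lambda'\le\frac{b_0}{b_0-a}\|M\|^2 .$$

Plancherel's theorem on this line yields

$$\frac{\|e^{ay}F\|^2}{\|F\|^2}\le\prod_{i=0}^m\left(\frac{b_i+a}{b_i-a}\right)^2\le\exp\left(\sum_{i=0}^m\frac{4a}{b_i-a}\right)\le\exp\left(\frac{2aL^2}{1-a/b_0}\right),$$

where the last step uses (5).

*Tail bound.* Choose $a=b_0(1-L/X)$ and recall that $2b_0=s_*^{-2}$. By Markov's inequality, the fraction of $\|F\|^2$ in $y>X^2$ is at most

$$\exp\left(2a(LX-X^2)\right)=\exp\left(-(X-L)^2/s_*^2\right)=e^{-t^2}.$$

Substituting $y=x^2$ gives (6). □

### B.3 Proof of Theorem 1

*Item 1.* Kantorovich's inequality gives $\|\boldsymbol\Sigma_n^{-1}\boldsymbol e\|\le\gamma_n\,\boldsymbol e^\top\boldsymbol\Sigma_n^{-1}\boldsymbol e$ for unit $\boldsymbol e$. By (2), the line mixture $x\rho(\boldsymbol r_0+x\boldsymbol e)$ has centers at most $R$ and scales at most $\sigma_n^+$. Translate by $R$, apply the second inequality of (6), and integrate over $\boldsymbol e$. The factor $x^2$ is the Jacobian of polar coordinates.

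*Item 2.* The projection $p$ is a line mixture with centers $\boldsymbol e^\top\boldsymbol\mu_n$ and variances $\boldsymbol e^\top\boldsymbol\Sigma_n\boldsymbol e$. Translate by $h$ and apply (6).

*Item 3.* Center the primitives at the origin and rescale so that $S=1/2$. It suffices to treat an arbitrary sequence of lists of scales with $\sigma_*\to0$. Put $\lambda_n=1/(2\sigma_n^2)$, so that $\sum_n2/\lambda_n=1$, and let $B(p)=\prod_n\frac{\lambda_n-p}{\lambda_n+p}$.

Let $\psi$ be the indicator of $[1-\epsilon/2,1]$, and let $F$ be its projection onto $\operatorname{span}\{e^{-\lambda_ny}\}$ in $L^2(0,\infty)$. The orthogonal complement of this span consists of the functions whose Laplace transforms vanish at every $\lambda_n$. These transforms are the products $B\widetilde g$ with $g\in L^2(0,\infty)$. Hence $\|F-\psi\|$ is the norm on $y>0$ of the function whose Fourier transform is $\widetilde\psi(i\xi)/B(i\xi)$.

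For every $\xi$,

$$B(i\xi)=\exp\Big(-2i\sum_n\arctan(\xi/\lambda_n)\Big)\to e^{-i\xi}.$$

By dominated convergence, that function tends in $L^2$ to $\psi(y+1)$, which vanishes on $y>0$. Thus $\|F-\psi\|\to0$.

The first inequality of (6) bounds $\int yF^2$ uniformly. By Cauchy–Schwarz, $\int\sqrt y\,(F-\psi)^2\to0$. So $\rho(\boldsymbol r)=F(\|\boldsymbol r\|^2)$ converges in $L^2(\mathbb R^3)$ to the indicator of a shell on which $\|\boldsymbol r\|\ge1-\epsilon/2=(2-\epsilon)S$. □

## C Reach in $k$-Space

### C.1 Comparison with a random matrix

Let $d=2N$, and let $K$ be a random $d\times d$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}K^2}$. The following equality is standard (Haagerup & Thorbjørnsen, 2003):

$$\Lambda(a):=\mathbb E\operatorname{tr}e^{2aK}=e^{a^2}\sum_{r=0}^{d-1}\binom d{r+1}\frac{(2a^2)^r}{r!}\le2N\,e^{a^2+4|a|\sqrt N}. \tag{7}$$

The inequality follows from $\binom d{r+1}\le d^{r+1}/r!$ and $\sum_rz^{2r}/(r!)^2\le e^{2|z|}$.

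**Proposition 2.** *If $u$ is a line mixture with all $s_j\ge1$, then $\int e^{2a\omega}|\widehat u|^2\le\Lambda(a)\int|\widehat u|^2$ for every real $a$.*

*Proof.* By continuity, assume that the $s_j$ are distinct and exceed 1. Let $f_1,\dots,f_d$ be the Gaussians with centers $m_j$ and variances $s_j^2-1$, together with their derivatives. Then $\widehat u$ lies in the $d$-dimensional space $E=\operatorname{span}\{e^{-\omega^2/2}\widehat f_i\}$.

*A positive measure on matrices.* By (4), $\det[f_i(x_l)]$ does not vanish on the connected set $x_1<\dots<x_d$. We take it to be positive there. Andréief's identity, the integral form of Cauchy–Binet, gives

$$\det[\widehat f_i(\omega_l)]=\int_{x_1<\dots<x_d}\det[f_i(x_j)]\,\det[e^{-ix_j\omega_l}]\,\mathrm dx .$$

Write $\Delta(x)=\prod_{j<l}(x_l-x_j)$. The formula of Harish-Chandra (1957) and Itzykson & Zuber (1980) states that, for a constant $c_d\ne0$,

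$$\det[e^{-ix_j\omega_l}]=c_d\,\Delta(x)\Delta(\omega)\int_{U(d)}e^{-i\operatorname{tr}(U\operatorname{diag}(x)U^*\operatorname{diag}(\omega))}\,\mathrm dU .$$

Since $\Delta(x)\det[f_i(x_j)]$ is positive and integrable, it follows that

$$\det[\widehat f_i(\omega_l)]=c_d\,\Delta(\omega)\,\varphi(\operatorname{diag}\omega),$$

where $\varphi$ is the Fourier transform of a finite, positive, unitarily invariant measure on Hermitian matrices. Convolving this measure with its reflection gives a finite positive measure $\mathfrak m$ such that

$$|\varphi(K)|^2=\int e^{-i\operatorname{tr}YK}\,\mathrm d\mathfrak m(Y).$$

*A trace formula.* Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of $E$. Expanding the determinant shows that $\sum_i\int e^{2a\omega}|\psi_i|^2$ is the mean of $\sum_le^{2a\omega_l}$ under the density proportional to $|\det[\psi_i(\omega_l)]|^2$. This density is proportional to

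$$\Delta(\omega)^2e^{-\sum_l\omega_l^2}\,|\varphi(\operatorname{diag}\omega)|^2 .$$

Up to a constant, the first two factors form the eigenvalue density of $K$. Therefore

$$\sum_i\int e^{2a\omega}|\psi_i|^2=\frac{\mathbb E\left[|\varphi(K)|^2\operatorname{tr}e^{2aK}\right]}{\mathbb E|\varphi(K)|^2}=\frac{\int e^{-\operatorname{tr}Y^2/4}\;\mathbb E\operatorname{tr}e^{2aK-iaY}\,\mathrm d\mathfrak m(Y)}{\int e^{-\operatorname{tr}Y^2/4}\,\mathrm d\mathfrak m(Y)}. \tag{8}$$

The last step completes the square and shifts $K$ to $K-iY/2$. The shift is valid because $\operatorname{tr}e^{2aK}$ is entire and of exponential growth in the real coordinates of $K$.

*Removing the imaginary shift.* Choose an orthonormal basis $v_j$ in which $2aK-iaY$ is triangular. The real parts of its eigenvalues are $2a\,v_j^*Kv_j$. By Jensen's inequality,

$$\left|\operatorname{tr}e^{2aK-iaY}\right|\le\sum_je^{2a\,v_j^*Kv_j}\le\operatorname{tr}e^{2aK}.$$

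Since $\mathfrak m$ is positive, (8) is at most $\Lambda(a)$. Taking $\psi_1=\widehat u/\|\widehat u\|$ finishes the proof. □

### C.2 Proof of Theorem 2

Rescale so that $\sigma=1$, and let $v$ be $\rho$ or $\partial_i\rho$. By (2), Proposition 2 applies to $v$ on every line parallel to a unit vector $\boldsymbol e$. Integrate over these lines and use Plancherel's theorem in the transverse variables:

$$\int e^{2a\boldsymbol e^\top\boldsymbol\omega}|\widehat v|^2\le\Lambda(a)\int|\widehat v|^2 . \tag{9}$$

Averaging over $\boldsymbol e$ replaces the exponential by $\sinh(2a\|\boldsymbol\omega\|)/(2a\|\boldsymbol\omega\|)$. The function $\sinh z/z$ is increasing for $z>0$, and is at least $e^z/(1+2z)$. With $a=t$, the energy fraction in $\|\boldsymbol\omega\|>X$ is therefore at most $\Lambda(t)(1+4tX)e^{-2tX}$. Now (7) gives item 1.

For item 2, center the primitives at the origin. Their transforms are concentric isotropic Gaussians in $\boldsymbol\omega$, with distinct scales in $[(1+\epsilon)^{-1},1]$. For these scales, $S\ge\sqrt N/(1+\epsilon)$ and $\sigma_*/S\to0$. Apply Theorem 1(3), and note that $(2-\epsilon)/(1+\epsilon)\ge2-3\epsilon$. □

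## D Proof of Theorem 3

**The envelope.** The spoke is the Fourier transform of a sum $u$ of $N$ univariate Gaussians. Suppose first that $u$ is real and nonzero. Applying (4) to $u$ and $u'$ splits $\mathbb R$ into at most $4N$ intervals on which $u$ is monotone and of constant sign.

Let $I$ be one of them. Let $J$ be the part of $I$ within $1/|\omega|$ of the endpoint where $|u|$ is largest. Every partial integral of $e^{-i\omega x}$ has modulus at most $2/|\omega|$. Integration by parts therefore bounds the contribution of $I\setminus J$ by $2\inf_J|u|/|\omega|\le2\int_J|u|$, whenever $I\setminus J$ is nonempty. Hence

$$\left|\int_Iu\,e^{-i\omega x}\,\mathrm dx\right|\le3\int_J|u|\le3|\omega|^{-1/2}\|u\|_{L^2(I)} .$$

Summing with Cauchy–Schwarz gives $|\widehat u(\omega)|^2\le36N\|u\|^2/|\omega|$. Complex weights cost a factor 2. Since $\|\widehat u\|^2=2\pi\|u\|^2$ and $72/(2\pi)<12$, the envelope follows. It is unchanged by the substitution $\omega=2\pi k$.

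**Upper bound on leverage scores.** If $f$ is a sum of $s$ exponentials, then $f(x)e^{-x^2/2}$ is the transform of a sum of $s$ Gaussians. Thus $\tau_s(x)\le12s/|x|$. In our normalization, Theorem 1 of Erdélyi et al. (2020) states that $\tau_s(x)\le e\cdot s$ for $|x|\le6\sqrt s$ and $\tau_s(x)\le e^{-x^2/2}$ otherwise. Using our bound on $1\le|x|\le6\sqrt s$ and theirs elsewhere gives $\int\tau_s=O(s\log s)$.

**Lower bound.** Let $1\le|x|\le\sqrt s$ and $n=\lceil x^2\rceil$. The orthonormal Hermite functions satisfy $\sum_{j<n}h_j(x)^2\ge c\sqrt n$ for $|x|\le\sqrt n$ (Levin & Lubinsky, 2001). Some polynomial $P$ of degree below $n$ therefore has leverage ratio at least $c\sqrt n$ at $x$. By divided differences in the frequency, $P$ is a limit of sums of $n$ exponentials, both pointwise and in the weighted norm.

Put $m=\lfloor s/n\rfloor$ and $f(y)=P(y)\sum_{l=1}^me^{ilT(y-x)}$. Then $|f(x)|^2=m^2|P(x)|^2$. As $T\to\infty$, the Riemann–Lebesgue lemma shows that the weighted energy of $f$ tends to $m$ times that of $P$. Hence $\tau_s(x)\ge cm\sqrt n\ge c's/|x|$. Integrating over $1\le|x|\le\sqrt s$ completes the proof. □

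## E Proof of Theorem 4

Rescale so that $\sigma=1$ and translate so that $\Omega$ contains the unit ball.

**Upper bound.** Let $v=\partial_i\rho$ and

$$G(\boldsymbol\omega)=1+\Lambda(1)^{-1}\sum_{l=1}^3\left(e^{2\omega_l}+e^{-2\omega_l}\right).$$

By (9), $\int G|\widehat v|^2\le7\|\widehat v\|^2$. By (7), $\int G^{-1}\le C(1+\log\Lambda(1))^3\le CN^{3/2}$. Fourier inversion and Cauchy–Schwarz give $\|v\|_\infty^2\le CN^{3/2}\|v\|_2^2$.

Since $\|v\|_2^2\le\|v\|_\infty\|v\|_1$, it follows that $\|v\|_2^2\le CN^{3/2}\|v\|_1^2$. Sum over $i$ and use the assumption that at least half of the variation lies in $\Omega$.

**Lower bound.** Fix a nonzero $\chi\in C_c^\infty(0,1)$ and define

$$\widehat f_N(\boldsymbol\omega)=e^{-\|\boldsymbol\omega\|^2/2}\sum_{j<N}\chi(j/N)\,\frac{(\|\boldsymbol\omega\|^2/2)^j}{j!}.$$

By divided differences in the variance, $f_N$ is a limit in Schwartz space of mixtures of $N$ concentric isotropic primitives whose scales decrease to 1.

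We have $\widehat f_N(\sqrt N\boldsymbol\xi)=F_N(\|\boldsymbol\xi\|^2/2)$, where $F_N(y)=\mathbb E\,\chi(J/N)$ and $J$ is Poisson with mean $Ny$. If $D$ denotes the forward difference with step $1/N$, then

$$F_N^{(r)}(y)=\mathbb E\left[N^r(D^r\chi)(J/N)\right].$$

By the law of large numbers, this tends to $\chi^{(r)}(y)$. It is also bounded in modulus by

$$\|\chi^{(r)}\|_\infty\,\mathbb P(J<N)\le\|\chi^{(r)}\|_\infty\,e\,\mathbb Ee^{-J/N}\le\|\chi^{(r)}\|_\infty\,e^{1-y/2}.$$

Thus $N^{-3/2}f_N(\cdot/\sqrt N)$ converges in Schwartz space to a fixed nonzero function. Consequently $\|\nabla f_N\|_2^2/\|\nabla f_N\|_1^2\sim cN^{3/2}$ with $c>0$, and the unit ball carries a fraction tending to 1 of both integrals. For each large $N$, any sufficiently close approximating mixture is admissible and gives the lower bound. □
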